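\documentclass[11pt]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{stmaryrd}
\usepackage{xspace}
\usepackage{fullpage}

\newcommand{\FO}{\textsc{Fo}\xspace}
\newcommand{\PH}{\textsc{Ph}\xspace}
\newcommand{\dl}{\ensuremath{\textsc{DL-Lite}_{R,\sqcap}}\xspace}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}\xspace}
\newcommand{\f}[1]{\mathcal{#1}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\BIT}{\mathrm{BIT}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Hit}{\mathrm{Hit}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ex}{\hspace*{\fill}$\clubsuit$}

\title{The Non-Elementary Cost of Expressing\\ First-Order Formulas in \dl}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Simulations are used to determine which first-order formulas a description
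logic can express. We ask how large the resulting expressions must be for
\dl. We construct first-order formulas of length $O(h)$ that are equivalent
to concepts built by freely nesting conjunction and existential restriction,
although every equivalent concept is at least as long as a tower of $h$
exponentials. Hence first-order logic is non-elementarily more succinct than
conjunctive queries, even tree-shaped ones. For negation-free concepts the
height of the tower is optimal up to a constant factor. Finally, we prove the
same lower bound for expressing first-order sentences by \dl TBoxes with
auxiliary symbols, whether or not nesting is allowed.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Lightweight description logics (DLs) are fragments of first-order logic
(\FO) designed for efficient reasoning over ontologies and data. One of them
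is \dl \cite{calvanese}. Thorne \cite{thorne} studies its expressive power
by means of simulations that relate a \emph{set} of objects to one object,
following Kurtonina and de Rijke \cite{kurtonina}. He states that an \FO
formula is equivalent to a concept iff it is closed under these simulations,
and observes that the logic cannot express disjunction. Related
characterizations are known for \EL and other \textsc{DL-Lite} dialects
\cite{lutz} and for Horn DLs \cite{jung}. The argument in \cite{thorne} uses
compactness and gives no bound on the size of the concept. We show that it
cannot be improved to a translation of elementary size.

Non-elementary lower bounds are known for classical preservation theorems.
The closest to ours concerns the translation of homomorphism-preserved
sentences into existential positive ones. It was announced by Gurevich and
Shelah, and a proof appears in Rossman \cite{rossman}. Dawar et
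al.~\cite{dawar} prove such a bound for the \L o\'s--Tarski theorem. Over
structures of bounded degree both translations become elementary
\cite{harwath}. All these results concern target languages with disjunction.
We know of no earlier non-elementary bound for formulas equivalent to a
\emph{single} conjunctive query.

The absence of disjunction is a real obstacle. With disjunction, a formula
can say that either a huge counter is present or the structure has some
defect. A conjunctive query cannot make this exception. The short formula
must then decide whether a huge tree maps into an arbitrary, possibly much
smaller, interpretation. For the obvious trees this involves propositional
satisfiability (Example~\ref{ex:sat}).

Our contributions are the following, where $\tow(0):=1$ and
$\tow(h+1):=2^{\tow(h)}$.
\textit{(i)} We give \FO formulas of length $O(h)$, over one atomic concept
and one role, that are equivalent to \EL concepts and hence closed under \dl
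simulations. Every equivalent concept or union of conjunctive queries has
length at least $\tow(h)$, even if only finite interpretations count.
\textit{(ii)} We deduce the same bound for sentences expressible by \dl
TBoxes with auxiliary symbols. For negation-free concepts, an upper bound of
$\tow(O(h))$ follows from \cite{rossman}.

The main ingredient is a very large family of sets over which satisfiability
of positive clauses is \FO-definable. To build it we borrow tools from
derandomization: the Nisan--Wigderson generator \cite{nw}, applied to a
codeword as in \cite{stv,trevisan}, and a case distinction in the style of
Kabanets' easy witness method \cite{kabanets}. No complexity-theoretic
assumption is needed.

Section~\ref{sec:pre} fixes the logic and the results we import.
Section~\ref{sec:hit} constructs the family of sets.
Section~\ref{sec:con} iterates the construction to obtain the bound for
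concepts. Section~\ref{sec:neg} treats assertions, and
Section~\ref{sec:end} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:pre}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $A$ range over atomic concepts and $P$ over atomic roles. We use:
\begin{itemize}
\item $R ::= P \mid P^-$ (roles),
\item $D ::= A \mid \exists R \mid D\sqcap D'$ (left concepts),
\item $C ::= A \mid \exists R \mid \neg A \mid \neg\exists R \mid
C\sqcap C' \mid \exists R.C$ (concepts).
\end{itemize}
They have their usual meaning in an interpretation
$\f I=(\Delta^{\f I},\cdot^{\f I})$. A \emph{TBox} is a finite set of
assertions $D\sqsubseteq C$ and $R\sqsubseteq R'$. It is \emph{flat} if every
such $C$ has the form $A$ or $\exists R$. An \FO formula $\phi(x)$, possibly
with equality, is \emph{equivalent} to $C$ if it defines $C^{\f I}$ in
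every~$\f I$.

The grammar in \cite{thorne} does not settle whether conjunction may be nested
freely. We allow this, since the proof of the characterization given there
conjoins arbitrary concepts. Flat TBoxes belong to \dl under either reading,
and Section~\ref{sec:neg} does not depend on the choice.

We use the simulations of \cite{thorne} in pointed form. A \emph{\dl
simulation} is a relation
$\f B\subseteq\f P(\Delta^{\f I})\times\Delta^{\f J}$ such that, whenever
$(X,d)\in\f B$:
\begin{itemize}
\item if $X\subseteq C^{\f I}$ and $C$ has the form $A$, $\neg A$ or
$\neg\exists R$, then $d\in C^{\f J}$;
\item if each element of $X$ has an $R$-successor in $X'$, then $d$ has an
$R$-successor $d'$ with $(X',d')\in\f B$.
\end{itemize}
A formula $\phi(x)$ is \emph{closed} under simulations if, for all such $\f B$
and $(X,d)\in\f B$, it holds at $d$ whenever it holds throughout $X$. Every
concept is closed under simulations, by induction on its structure. We need
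only this direction of the characterization.

An \emph{\EL concept} is built from atomic concepts by $\sqcap$ and
$\exists P.C$. A negation-free concept $C$ is a tree-shaped conjunctive query.
Read as an interpretation, it gives the \emph{canonical tree} $\f I_C$, and
$d\in C^{\f J}$ iff some homomorphism $\f I_C\to\f J$ sends the root to $d$.

We write $[M]:=\set{0,\dots,M-1}$. Logarithms are binary, and $\BIT(a,n)$ says
that bit $n$ of $a$ is~$1$. The \emph{density} $\mu(U)$ of a subset $U$ of a
finite set is its probability under the uniform distribution.

A \emph{\PH-algorithm} with oracle $O$ is a deterministic polynomial-time
algorithm that may query a predicate in the polynomial hierarchy relative to
$O$. The machines involved do not depend on $O$. Such algorithms are closed
under composition, under substitution for the oracle, and under quantification
over strings of polynomial length. We import three results. In the first,
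strings are coded by numbers.

\begin{proposition}[\cite{fss,bis}]\label{p:fo}
For every \PH-algorithm there are a constant $c$ and an \FO formula such that,
for all oracles $O$, all $n\ge2$ and all $M$ with $\log M\ge n^c$, the formula
defines in $([M],<,\BIT,O\cap[M])$ the input--output relation of the algorithm
on inputs of length at most $n$.
\end{proposition}

This is the usual correspondence between the polynomial hierarchy and \FO.
A computation path, with its oracle queries and answers, fits into one element
of $[M]$.

\begin{proposition}[Stockmeyer \cite{stockmeyer}]\label{p:count}
Some \PH-algorithm, given $n$ and $n'$ in unary and an oracle
$U\subseteq\bits^n$, estimates $|U|$ within a factor $1+1/n'$.
\end{proposition}

\begin{proposition}[Sudan, Trevisan and Vadhan \cite{stv}]\label{p:stv}
There are a constant $c_0$ and a deterministic oracle algorithm with the
following property. Let $F=\GF(q)$, with $q$ a power of two. Let
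$z\colon F^m\to F$ be a polynomial of total degree at most $m$, and let
$f\colon F^m\to F$ agree with $z$ on a set of density at least
$c_0\sqrt{m/q}$. Given the oracle $f$ and a suitable advice string, the
algorithm computes $z$ at every point. Its running time and the length of the
advice are polynomial in $m$ and $q$.
\end{proposition}

The polynomial reconstruction theorem of \cite{stv} supplies a randomized
oracle machine for $z$. The version above follows by reducing its error below
$q^{-m}$ and taking as advice the machine and one good sequence of coin tosses.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A First-Order Satisfiability Problem}\label{sec:hit}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A \emph{clause} is a subset of $[M]$. A set $t\subseteq[M]$ \emph{survives} a
set $\Gamma$ of clauses if it meets each of them. We view $\Gamma$ as a
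two-sorted structure $\f S(M,\Gamma)$, consisting of $([M],<,\BIT)$, the set
$\Gamma$, and membership. We seek a family $\f F$ with very many maximal
members such that an \FO sentence tells whether some member survives.

\begin{example}\label{ex:sat}
Let $M$ be even, and let $\f F$ consist of the sets that contain exactly one
element of each pair $\set{2n,2n+1}$. Its $2^{M/2}$ members are truth
assignments. The existence of a survivor is propositional satisfiability,
which is not \FO-definable because parity reduces to it \cite{fss}. \ex
\end{example}

Our family will be arranged in levels. Only the top level is needed to make it
large. The purpose of the others is that any $\Gamma$ which eliminates a whole
level must supply short descriptions of all survivors on the next level. An
\FO formula can then quantify over these descriptions.

\subsection{Decoding Polynomials}

Throughout, $m$ is a sufficiently large power of two. Put
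\[
q:=m^{14}=2^e,\qquad k:=m^2,\qquad s:=m^{48},\qquad r:=m^{50},\qquad
F:=\GF(q).
\]
We identify $F$ with $\bits^e$. For $0\le i\le m$, let $Z_i$ be the set of
multilinear polynomials over $F$ in $\xi_1,\dots,\xi_i$, viewed as functions
on $F^m$. Thus $|Z_i|=q^{2^i}$. For $z\in Z_m$ define
$\hat z\colon\bits^k\to\bits$ as follows. Split the argument into a point
$\xi\in F^m$, a string $\alpha\in\bits^e$ and unused padding, and return the
inner product $\langle z(\xi),\alpha\rangle$ modulo~$2$.

Let $K\in\set{m^6,m^{22}}$. A \emph{$K$-seed} $\omega$ is a bit string indexed
by $\GF(Kk)^2$. Take the first $r/K$ univariate polynomials of degree at most
$5$ over $\GF(Kk)$; there are enough, since $(Kk)^6\ge m^{48}$. Their graphs
have $Kk$ positions each, and any two share at most $5$ positions. Cut the
restriction of $\omega$ to each graph into a \emph{group} of $K$ strings of
length $k$. Listing the groups in order gives strings
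$Q^K_1(\omega),\dots,Q^K_r(\omega)$. This is the design of \cite{nw}.

A \emph{test} is a set $H$ of pairs $(\omega,g)$, where $\omega$ is a $K$-seed
and $g\in\bits^r$. Write $H_\omega:=\set{g\mid(\omega,g)\in H}$.

\begin{lemma}\label{l:dec}
There are a \PH-algorithm $\Dec$ and a constant $c_1$ with the following
property. Let $K\in\set{m^6,m^{22}}$, $z\in Z_m$ and
$o_1,\dots,o_r\in\bits^k$. Let $H$ be a test with $\mu(H_\omega)\le2^{-s}$ for
every $K$-seed $\omega$. Suppose that
\begin{equation}\label{eq:pass}
\bigl(\hat z(Q^K_l(\omega)\oplus o_l)\bigr)_{1\le l\le r}\in H_\omega
\end{equation}
for a set of seeds of density at least $2^{-K/m^6}$. Then there is a string
$\eta$ of length $m^{c_1}$ such that $\Dec^H(\eta,\xi)=z(\xi)$ for all
$\xi\in F^m$.
\end{lemma}

\begin{proof}
Put $\theta:=sK/r=K/m^2$ and $\sigma:=K/m^5$. The advice $\eta$ consists of
$m$, $K$, the $o_l$, and the choices and tables fixed below.

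({\bf Isolating a group}) For a bit string $\pi$, let $\nu_\omega(\pi)$ be the
fraction of its extensions of length $r$ that lie in $H_\omega$. Suppose
$\omega$ satisfies (\ref{eq:pass}), and reveal the string in (\ref{eq:pass})
one group at a time. In $r/K$ steps, $\nu_\omega$ goes from at most $2^{-s}$ to
$1$. So some group multiplies it by at least $2^\theta$. Fix a group that does
this for a set of seeds of density at least $2^{-K/m^6}/r\ge2^{-\sigma}$. By
averaging, fix the seed bits outside the graph of this group so that the
density remains at least $2^{-\sigma}$.

The free bits correspond bijectively to the tuple
$\bar p=(p_1,\dots,p_K)\in(\bits^k)^K$ of arguments of $\hat z$ in this group.
Let $\Omega$ be the set of tuples that correspond to the seeds just selected,
so $\mu(\Omega)\ge2^{-\sigma}$. The output of each earlier group depends on at
most $5$ free bits. Tables of total size at most $32r$ therefore let us compute
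from $\bar p$ both the seed $\omega$ and the output $\pi$ of all earlier
groups.

For $\bar u\in\bits^K$, estimate $\nu_\omega(\pi\bar u)/\nu_\omega(\pi)$ within
a factor $2$ by Proposition~\ref{p:count}, reading $0/0$ as $0$. Let $\Lambda$
be the set of sequences $(p_1,u_1,\dots,p_K,u_K)$ for which the estimate is at
least $2^{\theta-1}$. For each $\bar p$ the true ratio has mean at most $1$
over $\bar u$. So Markov's inequality gives $\mu(\Lambda)\le2^{2-\theta}$.
Moreover,
\[
(p_1,\hat z(p_1),\dots,p_K,\hat z(p_K))\in\Lambda
\quad\text{for every }\bar p\in\Omega .
\]
Given the advice, a \PH-algorithm with oracle $H$ decides $\Lambda$.

({\bf Predicting a bit}) We use an entropy argument of the kind familiar from
parallel repetition \cite{raz}. For an initial segment $\tau$ of a sequence
$(p_1,u_1,\dots,p_K,u_K)$, let $\lambda(\tau)$ be the fraction of its
completions that lie in $\Lambda$. Draw $\bar p$ uniformly from $\Omega$, and
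put $\tau_l:=(p_1,\hat z(p_1),\dots,p_l,\hat z(p_l))$. Since
$\lambda(\tau_0)\le2^{2-\theta}$ and $\lambda(\tau_K)=1$,
\begin{equation}\label{eq:tel}
\theta-2\le
\sum_{l=1}^K\Ex\log\frac{\lambda(\tau_{l-1}p_l)}{\lambda(\tau_{l-1})}
+\sum_{l=1}^K\Ex\log\frac{\lambda(\tau_l)}{\lambda(\tau_{l-1}p_l)} .
\end{equation}
Let $k-\delta_l$ be the entropy of $p_l$ given $p_1,\dots,p_{l-1}$. The chain
rule gives $\sum_l\delta_l\le\sigma$. For fixed $\tau_{l-1}$, the map
$p\mapsto2^{-k}\lambda(\tau_{l-1}p)/\lambda(\tau_{l-1})$ is a probability
distribution. By Gibbs' inequality, the $l$th term of the first sum is thus at
most $\delta_l$.

Put $\chi_\tau(p):=\lambda(\tau p0)/\lambda(\tau p)-1\in[-1,1]$, with value $0$
if $\lambda(\tau p)=0$. The $l$th ratio in the second sum equals
$1+(-1)^{\hat z(p_l)}\chi_{\tau_{l-1}}(p_l)$. From (\ref{eq:tel}) and
$\ln(1+x)\le x$ we get
\[
\sum_{l=1}^K\Ex\bigl[(-1)^{\hat z(p_l)}\chi_{\tau_{l-1}}(p_l)\bigr]
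\ge(\theta-2-\sigma)\ln2 .
\]
In the $l$th term, replace $p_l$ by a uniform $p\in\bits^k$ independent of
$\tau_{l-1}$. By Pinsker's inequality the term changes by at most
$2\sqrt{\delta_l}$. By Cauchy--Schwarz the sum changes by at most
$2\sqrt{K\sigma}=2K/m^{5/2}$. It therefore remains at least $K/(2m^2)$ for
large $m$. So we can fix a segment $\tau$ with
\[
\Ex_p\bigl[(-1)^{\hat z(p)}\chi_\tau(p)\bigr]\ge1/(2m^2).
\]

({\bf Correcting errors}) Put $\epsilon:=1/(4m^2)$. Applying
Proposition~\ref{p:count} to sections of $\Lambda$, compute a function
$\chi'$ with values in $[-1,1]$ that is within $\epsilon$ of $\chi_\tau$
everywhere. For a suitable fixed padding,
\[
\Ex_{\xi,\alpha}\bigl[(-1)^{\langle z(\xi),\alpha\rangle}
\chi'(\xi,\alpha)\bigr]\ge\epsilon .
\]
Given $\xi$, list in order those $b\in F$ with
$\Ex_\alpha[(-1)^{\langle b,\alpha\rangle}\chi'(\xi,\alpha)]\ge\epsilon/2$.
This takes $q$ evaluations of $\chi'$. By Parseval's identity the list has at
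most $4/\epsilon^2$ entries. It contains $z(\xi)$ for at least a fraction
$\epsilon/2$ of the points $\xi$. Hence, for some fixed $n$, the $n$th entry
(or $0$ if there is none) equals $z(\xi)$ on a set of density at least
$\epsilon^3/8=2^{-9}m^{-6}$. For large $m$ this exceeds
$c_0\sqrt{m/q}=c_0m^{-13/2}$, and Proposition~\ref{p:stv} recovers $z$.

We have composed a fixed number of \PH-algorithms, with advice of length
polynomial in $m$. \qed
\end{proof}

A function $z\colon F^m\to F$ is \emph{decodable from} $H$ if
$z=\Dec^H(\eta,\cdot)$ for some $\eta$ of length $m^{c_1}$. At most
$2^{m^{c_1}}$ functions are decodable from any one test.

Let $Y$ be the set of $m^6$-seeds and $J$ the set of $m^{22}$-seeds. Then
$|Y|=2^{m^{16}}$ and $|J|=2^s$. For $z\in Z_m$, $j\in J$ and $y\in Y$ put
\[
G_z(j,y):=\bigl(\hat z(Q_l^{m^{22}}(j)\oplus Q_l^{m^6}(y))\bigr)_{1\le l\le r}.
\]
Let $B:=\GF(2^{r/2})$, and read each $g\in\bits^r$ as a pair
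$(g_1,g_2)\in B^2$. For $0\le i\le m$ define
\begin{align*}
N_i&:=2^{4s(m+1-i)},\\
L_i(g)&:=\set{g_1+g_2b\mid b\text{ is among the first $N_i$ elements of }B},\\
T_i(j,z)&:=\textstyle\bigcup_{y\in Y}L_i(G_z(j,y)).
\end{align*}
For large $m$ we have $|Y|N_0\le|B|/2$. So these sets are well defined, and
$\mu(T_i(j,z))\le1/2$.

For $U\subseteq B$, let $\Hit_i(U)$ be the set of those $g$ for which $L_i(g)$
meets $U$, and let $\Miss_i(U)$ be its complement. For random $g$, the points
$g_1+g_2b$ are uniform and pairwise independent \cite{chor}. The union bound
and Chebyshev's inequality give
\begin{equation}\label{eq:hit}
\mu(\Hit_i(U))\le N_i\,\mu(U),\qquad
\mu(\Miss_i(U))\cdot N_i\,\mu(U)\le1 .
\end{equation}
We can now recover $z$ either from one large set that it avoids or from many
small sets that it meets.

\begin{lemma}\label{l:two}
Let $z\in Z_m$ and $0\le i\le m$.
\begin{itemize}
\item[(a)] If $\mu(U)\ge2^s/N_i$ and $U\cap T_i(j,z)=\emptyset$ for some
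$j\in J$, then $z$ is decodable from $Y\times\Miss_i(U)$.
\item[(b)] If $\mu(U_j)\le2^{-s}/N_i$ and $U_j\cap T_i(j,z)\ne\emptyset$ for
every $j\in J$, then $z$ is decodable from $\set{(j,g)\mid g\in\Hit_i(U_j)}$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{eq:hit}), both tests satisfy $\mu(H_\omega)\le2^{-s}$. In (a),
$G_z(j,y)\in\Miss_i(U)$ for all $y$. Apply Lemma~\ref{l:dec} with $K=m^6$ and
$o_l=Q_l^{m^{22}}(j)$. In (b), each $j$ has some $y$ with
$G_z(j,y)\in\Hit_i(U_j)$. A single $y$ therefore serves at least a fraction
$2^{-m^{16}}$ of $J$. Apply Lemma~\ref{l:dec} with $K=m^{22}$ and
$o_l=Q_l^{m^6}(y)$. \qed
\end{proof}

\subsection{The Family}

A \emph{cell} is a pair $(u,b)\in J^{m+1}\times B$, and a \emph{tag} is a pair
$(n,\beta)\in[2^m]\times\bits$. Code cells and tags by distinct strings of
length polynomial in $m$, and let $M$ be large enough for all codes to lie in
$[M]$. A cell $(u,b)$ is \emph{under} a word $v$ over $J$ if $v$ is a prefix of
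$u$. For a clause $\gamma$ put
\[
\gamma[v]:=\set{b\in B\mid\gamma\text{ contains a cell $(u,b)$ under }v}.
\]
An \emph{address of level} $i$, for $0\le i\le m$, is a word $v\in J^{m-i}$.
The only address of level $m$ is the empty word~$\varepsilon$.

Let $M':=2^{2^m}$. For $z\in Z_m$, let $w(z)\in[M']$ be the number whose bit
$n$ is the first bit of the value of $z$ at the $n$th point of
$\bits^m\subseteq F^m$. For an address $v$ of level $i$ and $z\in Z_i$, obtain
$t(v,z)$ from $[M]$ by removing
\begin{itemize}
\item for each $j\in J$, the cells $(u,b)$ under $vj$ with $b\notin T_i(j,z)$,
and
\item if $i=m$, the tags $(n,\beta)$ such that $\beta$ is not bit $n$ of
$w(z)$.
\end{itemize}
We say that $t(v,z)$ has level $i$. Let $\f F$ be the family of all these sets,
each of which is nonempty. For $w\in[M']$ define the \emph{class}
$\f F_w:=\set{t(\varepsilon,z)\mid z\in Z_m,\ w(z)=w}$. Because of the tags,
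members of different classes are incomparable, and members of level below $m$
lie in no class.

\begin{lemma}\label{l:large}
(a) Each class $\f F_w$ has a member that is contained in no member of
$\f F\setminus\f F_w$. (b) Each $a\in[M]$ belongs to a member of level $0$.
\end{lemma}

\begin{proof}
(a) Only members $t(v,z')$ of level $i<m$ need to be considered. For such a
member fix $u\in J^{m+1}$ extending $v$. Let $j$ be the first letter of $u$,
and $j'$ the letter that follows $v$. If $t(\varepsilon,z)\subseteq t(v,z')$,
then comparing the cells $(u,b)$ gives $T_m(j,z)\subseteq T_i(j',z')$. The set
$U:=B\setminus T_i(j',z')$ has density at least $1/2\ge2^s/N_m$ and does not
depend on $z$. By Lemma~\ref{l:two}(a), the inclusion holds for at most
$2^{m^{c_1}}$ polynomials $z$. Summing over all $(v,z')$, we exclude at most
\[
m\cdot2^{sm}\cdot2^{e2^{m-1}}\cdot2^{m^{c_1}}
\]
polynomials. The values of a multilinear polynomial on $\bits^m$ can be chosen
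freely, so $2^{(e-1)2^m}$ polynomials have $w(z)=w$. This is the greater number
for large $m$.

(b) The element $a$ is a cell under at most one address of level $0$. It
belongs to $t(v,0)$ for every other such address $v$. \qed
\end{proof}

Fix a set $\Gamma$ of clauses. Let $v$ be an address of level $i<m$. A clause
$\gamma$ is \emph{thin at} $v$ if it consists of cells under $v$ and the
factor-$2$ estimate of $\mu(\gamma[v])$ given by Proposition~\ref{p:count} is
at most $2^{2s+1}/N_i$. As $N_i=2^{4s}N_{i+1}$, every clause consisting of
cells under $v$ satisfies
\begin{equation}\label{eq:thin}
\mu(\gamma[v])\le2^{2s}/N_i\ \Longrightarrow\
\gamma\text{ is thin at }v\ \Longrightarrow\
\mu(\gamma[v])\le2^{-s}/N_{i+1}.
\end{equation}
Let $\gamma_v$ be the lexicographically first clause of $\Gamma$ that is thin
at $v$, or $\emptyset$ if there is none. A function $F^m\to F$ is \emph{easy}
if it is constant or decodable from one of the following tests:
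\begin{itemize}
\item $Y\times\Miss_i(\gamma[u])$, where $\gamma\in\Gamma$, $0\le i\le m$, and
$u$ is a word over $J$ of length at most $m+1$;
\item $\set{(j,g)\mid g\in\Hit_i(\gamma_{vj}[vj])}$, where $v$ is an address of
level $i\ge1$.
\end{itemize}
A \emph{candidate} is a function that is easy or has the form
$(1-\xi_i)z_0+\xi_iz_1$ with $z_0,z_1$ easy and $1\le i\le m$.

\begin{lemma}\label{l:easy}
Let $i$ be the least level at which some member of $\f F$ survives $\Gamma$. If
$t(v,z)$ is a survivor of level $i$, then $z$ is a candidate.
\end{lemma}

\begin{proof}
If $i=0$, then $z$ is constant. Otherwise $z=(1-\xi_i)z_0+\xi_iz_1$ with
$z_0,z_1\in Z_{i-1}$, and we are done if all of $Z_{i-1}$ is easy. So suppose
that some $z'\in Z_{i-1}$ is not easy. We show that $z$ itself is easy.

Let $j\in J$. By the choice of $i$, some $\gamma\in\Gamma$ is disjoint from
$t(vj,z')$. Then $\gamma$ consists of cells under $vj$, and $\gamma[vjj']$ is
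disjoint from $T_{i-1}(j',z')$ for every $j'\in J$. Since $z'$ is not easy,
Lemma~\ref{l:two}(a) gives $\mu(\gamma[vjj'])<2^s/N_{i-1}$. Summing over the
$2^s$ letters $j'$ gives $\mu(\gamma[vj])\le2^{2s}/N_{i-1}$. By
(\ref{eq:thin}), $\gamma$ is thin at $vj$.

Hence, for every $j$, the clause $\gamma_{vj}$ belongs to $\Gamma$, and
$U_j:=\gamma_{vj}[vj]$ has density at most $2^{-s}/N_i$. The survivor $t(v,z)$
meets $\gamma_{vj}$, necessarily in a cell under $vj$. So $U_j$ meets
$T_i(j,z)$. By Lemma~\ref{l:two}(b), $z$ is easy. \qed
\end{proof}

\begin{theorem}\label{t:sat}
There are constants $c,M_0$ and \FO formulas $\mathit{None}$, $\mathit{One}$
and $\mathit{Digit}(a)$ with the following property. Let $M\ge M_0$, let $m$ be
the largest power of two with $m^c\le\log M$, and let $\f F$ be the family
above. Then, for every $\Gamma$, in $\f S(M,\Gamma)$:
\begin{itemize}
\item[(i)] $\mathit{None}$ holds iff no member of $\f F$ survives;
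\item[(ii)] $\mathit{One}$ holds iff some member survives and all survivors lie
in one class $\f F_w$, and in that case $\mathit{Digit}(a)$ holds iff bit $a$
of $w$ is $1$.
\end{itemize}
\end{theorem}

\begin{proof}
First treat $m$ as a parameter. We define the following in turn, substituting
earlier definitions for the oracle in Proposition~\ref{p:fo}.
\begin{enumerate}
\item ``$\gamma$ is thin at $v$'' is decided by a \PH-algorithm with oracle
$\gamma$, so it is definable. The lexicographic order on clauses is definable.
Hence so is membership in $\gamma_v$.
\item Membership in either kind of test is decided by a \PH-algorithm whose
oracle is $\gamma$ or $\set{(v,a)\mid a\in\gamma_v}$. (Represent each field by
the first irreducible polynomial of the right degree, which a \PH-algorithm can
find.) So the tests are definable from their parameters.
\item Using $\Dec$, the graph of each candidate is definable from at most two
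clauses and a fixed number of elements of $[M]$, which include the advice. A
fixed finite list of formulas suffices. Thus we can quantify over candidates.
\item With a function $z$ as oracle, \PH-algorithms decide whether $z\in Z_i$,
whether $a\in t(v,z)$, and whether bit $a$ of $w(z)$ is $1$. For the first,
check that $z$ is affine on every axis-parallel line, and constant on those in
directions beyond $i$. For the second, quantify over $y\in Y$ and the first
$N_i$ elements of $B$, and compute $G_z(j,y)$ by $r$ queries.
\end{enumerate}
We can therefore quantify over those survivors $t(v,z)\in\f F$ for which $z$ is
a candidate. Let $\mathit{None}$ say that there is none. Let $\mathit{One}$ say
that there is one, and that all of them have level $m$ and the same $w(z)$. Let
$\mathit{Digit}(a)$ say that bit $a$ of $w(z)$ is $1$ for one of them.

By Lemma~\ref{l:easy}, if some member of level below $m$ survives, then so does
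one given by a candidate. Otherwise every survivor is given by a candidate.
This proves (i) and (ii).

We used Proposition~\ref{p:fo} a fixed number of times, for algorithms that do
not depend on $M$ and inputs of length polynomial in $m$. Choose $c$ so that
$\log M\ge m^c$ suffices for all these uses and for coding cells and tags. Then
$m$ is itself definable in $([M],<,\BIT)$, where addition and multiplication
are definable. Finally, choose $M_0$ so that $m$ is sufficiently large. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Size of \dl Concepts}\label{sec:con}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

As in \cite{dawar}, we represent large numbers by trees. Here, however, one
object may satisfy the concepts of several numbers. We arrange that it then
satisfies all of them.

A \emph{scale} of length $M\ge2$ is a sequence $E_0,\dots,E_{M-1}$ of \EL
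concepts over $A$ and $P$ such that:
\begin{itemize}
\item[(S1)] in every interpretation, an object that satisfies two of the $E_a$
satisfies all of them;
\item[(S2)] the root of $\f I_{E_a}$ satisfies no $E_b$ with $b\ne a$.
\end{itemize}
An object is \emph{full} if it satisfies every $E_a$. It has \emph{label} $a$
if it satisfies $E_a$ only. In each interpretation a scale determines five
\emph{scale relations}: the set of full objects; the set of labelled objects;
the relations $<$ and $\BIT$ between the labels of two labelled objects; and
the nullary relation ``every label occurs''.

Given a scale of length $M\ge M_0$, take $m$ and $\f F$ as in
Theorem~\ref{t:sat}. For $w\in[M']$, where $M'=2^{2^m}$, put
\[
E'_w:=\bigsqcap_{t\in\f F\setminus\f F_w}\exists P.
\Bigl(\bigsqcap_{a\in t}\exists P.E_a\Bigr).
\]

\begin{lemma}\label{l:step}
The concepts $E'_w$ form a scale. In every interpretation, its scale relations
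are defined from $P$ and the scale relations of the $E_a$ by fixed \FO
formulas, which depend neither on $M$ nor on the $E_a$.
\end{lemma}

\begin{proof}
For objects $d,d'$ of an interpretation $\f I$ put
\[
\gamma(d'):=\set{a\in[M]\mid d'\notin(\exists P.E_a)^{\f I}},\qquad
\Gamma(d):=\set{\gamma(d')\mid(d,d')\in P^{\f I}}.
\]
The object $d$ satisfies the conjunct for $t$ iff some clause of $\Gamma(d)$ is
disjoint from $t$. Therefore
\begin{equation}\label{eq:sem}
d\in(E'_w)^{\f I}\quad\text{iff}\quad
\text{all members of $\f F$ that survive $\Gamma(d)$ lie in $\f F_w$.}
\end{equation}

({\bf Scale conditions}) The classes are disjoint, so (\ref{eq:sem}) gives
(S1). Let $d$ be the root of $\f I_{E'_w}$. By (S2) for the old scale,
$\Gamma(d)$ consists of the complements of the members of
$\f F\setminus\f F_w$. By Lemma~\ref{l:large}(a), some member of $\f F_w$
survives. With (\ref{eq:sem}) this gives (S2).

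({\bf Definability}) We distinguish two cases, which the old nullary relation
tells apart.

Suppose that some old label $a$ does not occur. If $d'$ has a $P$-successor
that is full in the old scale, then $\gamma(d')=\emptyset$. Otherwise
$a\in\gamma(d')$. So if $d$ reaches an old full object in two $P$-steps,
nothing survives $\Gamma(d)$, and $d$ is full in the new scale. If it does
not, then a member of level $0$ survives by Lemma~\ref{l:large}(b), and $d$
satisfies no $E'_w$. In particular no new label occurs. This defines all five
relations.

Suppose now that every old label occurs. The labelled objects, modulo equality
of labels, form a copy of $([M],<,\BIT)$. Moreover $a\in\gamma(d')$ iff $d'$
has no $P$-successor that is full or has label $a$. Represent the clauses of
$\Gamma(d)$ by the $P$-successors of $d$, identifying those that give the same
clause. This is a fixed \FO interpretation of $\f S(M,\Gamma(d))$ in $\f I$,
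with parameter $d$. By (\ref{eq:sem}) and Theorem~\ref{t:sat},
$\mathit{None}$ defines the new full objects, $\mathit{One}$ defines the new
labelled objects, and $\mathit{Digit}$ gives the $2^m\le M$ bits of their
labels.

From the bits we define order and successor on new labels, and recognize $0$
and $M'-1$. Next, $\BIT(w,w')$ holds iff there is $a<2^m$ such that bit $a$ of
$w$ is $1$ and $w'$ has the same bits as $a$. Finally, every new label occurs
iff $0$ occurs and, for each occurring label other than $M'-1$, its successor
occurs. \qed
\end{proof}

Start from the scale of length $M_0$ given by
\[
E^0_a:=\bigsqcap_{b\in[M_0]\setminus\set a}(\exists P.)^bA ,
\]
where $(\exists P.)^b$ denotes $b$ nested restrictions. Conditions (S1) and
(S2) are immediate. Applying Lemma~\ref{l:step} $h$ times gives a scale
$(E^h_a)_{a\in[M_h]}$. Here $M_{h+1}=2^{2^{m_h}}$, where $m_h$ is the largest
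power of two with $m_h^c\le\log M_h$. If $M_0$ is chosen large enough, then
$M_{h+1}\ge M_h$, $m_0\ge2c$, and
\[
m_{h+1}>\tfrac12\,2^{m_h/c}\ge2c\cdot2^{m_h/(2c)} .
\]
By induction, $M_h\ge m_h/(2c)\ge\tow(h)$. Put
\[
C_h:=\bigsqcap_{a\in[M_h]}\exists P.E^h_a .
\]
This \EL concept has depth $2h+O(1)$.

\begin{lemma}\label{l:short}
$C_h$ is equivalent to an \FO formula $\phi_h(x)$ of length $O(h)$, with a
number of variables independent of $h$.
\end{lemma}

\begin{proof}
In a one-element interpretation, $C_h$ amounts to $A(x)\land P(x,x)$. The
formula treats this case separately, so assume there are at least two elements.

An object satisfies $C_h$ iff it has a full $P$-successor, or else every label
occurs and each labelled object shares its label with one of its
$P$-successors. It thus suffices to define the scale relations of stage $h$ in
length $O(h)$. We use a standard abbreviation technique \cite{ferrante}.

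Pack the five relations and their complements into one relation $S_h$ of fixed
arity, using equalities between extra arguments to select one of the ten. A
fixed formula defines $S_0$. By Lemma~\ref{l:step}, a fixed prenex formula
defines $S_{h+1}$ from $P$ and $S:=S_h$. Since complements are available, we
may assume that $S$ occurs only positively in its matrix $\vartheta$, in atoms
$S(\bar y_1),\dots,S(\bar y_n)$. Obtain $\vartheta'$ by replacing each
$S(\bar y_l)$ with an equality $b_l=b'_l$ of fresh variables. Then $\vartheta$
is equivalent to
\[
\exists b_1b'_1\dots b_nb'_n\Bigl(\vartheta'\land\forall\bar u\,
\Bigl(\bigvee_{l=1}^n(b_l=b'_l\land\bar u=\bar y_l)\to S(\bar u)\Bigr)\Bigr),
\]
in which $S$ occurs once. If $\zeta_h(\bar x)$ defines $S_h$, replace this
occurrence by $\forall\bar x\,(\bar x=\bar u\to\zeta_h(\bar x))$. Each stage
adds a constant number of symbols and reuses the same variables. \qed
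\end{proof}

\begin{theorem}\label{t:main}
The formulas $\phi_h(x)$ have length $O(h)$, use one atomic concept and one
role, and satisfy:
\begin{itemize}
\item[(i)] $\phi_h$ is equivalent to an \EL concept, and so is closed under \dl
simulations;
\item[(ii)] every relational $\exists^*\forall^*$ sentence equivalent to
$\exists x\,\phi_h$ over finite interpretations has more than $\tow(h)$
existential quantifiers;
\item[(iii)] every concept, and every existential positive formula, that is
equivalent to $\phi_h$ over finite interpretations has length at least
$\tow(h)$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{l:short} gives (i). A sentence as in (ii) is true in $\f I_{C_h}$.
It stays true in the substructure induced by witnesses for its existential
quantifiers (or by any one element, if it has none). So some object satisfies
$C_h$ in that substructure. This object is the root, since no other node starts
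a $P$-path as long as the depth of $C_h$. By (S2), the only child of the root
that satisfies $E^h_a$ is the one introduced for $a$. The substructure thus
contains the root and all its $M_h$ children.

For (iii), take a concept or existential positive formula with $n$ occurrences
of $\exists$. The statement that some object satisfies it can be written as an
$\exists^*\forall^*$ sentence with at most $n+1$ existential quantifiers. Now
apply (ii). \qed
\end{proof}

In \cite{thorne}, equivalence of $\phi$ and $C$ only requires that
$\exists x\,\phi$ hold exactly when $C$ is nonempty. By (ii), the lower bound
also holds for this weaker notion. We next check that, without negation, the
height of the tower is right.

\begin{proposition}\label{p:upper}
If an \FO formula $\phi(x)$ of length $n$ is equivalent to a negation-free
concept $C$, then it is equivalent to one of length at most $\tow(O(n))$.
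\end{proposition}

\begin{proof}
Every symbol of $C$ occurs in $\phi$, since making it empty makes $C$ empty.
For a fresh atomic concept $A_0$, the sentence $\exists x\,(A_0(x)\land\phi)$
is preserved under homomorphisms. By Rossman's equirank theorem \cite{rossman},
such a sentence is equivalent to an existential positive sentence of no greater
quantifier rank. Write the latter as a disjunction of primitive positive
sentences of rank at most $n+1$. After naming variables by their quantifier
depth and deleting repeated conjuncts, each disjunct has length at most
$\tow(O(n))$.

Mark the root of $\f I_C$ with $A_0$. Some disjunct holds in this tree, and the
canonical structure of that disjunct satisfies $\exists x\,(A_0(x)\land\phi)$.
So there are homomorphisms in both directions. Their composition maps $\f I_C$,
fixing the root, onto a subtree with at most $\tow(O(n))$ nodes. That subtree
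describes a concept equivalent to $C$. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Negative Result for Assertions}\label{sec:neg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A TBox can name and reuse subconcepts by means of auxiliary symbols, and its
assertions may be cyclic. Neither feature removes the lower bound. A TBox
$\f T$ \emph{expresses} a sentence $\psi$ if the models of $\psi$ are exactly
the reducts of the models of $\f T$ to the symbols of $\psi$. For a fresh
atomic concept $A_0$, put $\psi_h:=\forall x\,(A_0(x)\to\phi_h(x))$.

\begin{theorem}\label{t:tbox}
The sentence $\psi_h$ has length $O(h)$ and is expressed by a flat \dl TBox.
Every TBox that expresses it, flat or not, has at least $\tow(h)$ occurrences
of $\exists$.
\end{theorem}

\begin{proof}
({\bf Existence}) Number the nodes of $\f I_{C_h}$, with $0$ for the root. For
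each other node $n$, with parent $n'$, take fresh symbols $A_n,P_n$ and the
assertions
\[
A_{n'}\sqsubseteq\exists P_n,\qquad \exists P_n^-\sqsubseteq A_n,\qquad
P_n\sqsubseteq P .
\]
Add $A_n\sqsubseteq A$ whenever node $n$ satisfies $A$. This TBox entails
$A_0\sqsubseteq C_h$. Conversely, a model of $\psi_h$ expands to a model of the
TBox: for $n\ne0$, interpret $A_n$ by the subconcept at $n$, and $P_n$ by the
$P$-edges that end in $A_n$.

({\bf Lower bound}) Let $\f T$ express $\psi_h$. Mark the root of $\f I_{C_h}$
with $A_0$, and expand the result to a model $\f J$ of $\f T$. Build an
interpretation $\f U$ by the chase, starting from one object $d$ in $A_0$. That
is, close under role inclusions, and apply each $D\sqsubseteq C$ once at every
object that comes to satisfy $D$. An application adds the atoms required by
$C$, with a fresh object for each unnegated $\exists$, and ignores negated
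subconcepts.

Along the way we define a homomorphism $f\colon\f U\to\f J$ that sends $d$ to
the root. Since $\f J\models\f T$, each fresh object can be sent to a witness
for the whole restriction that created it, negated parts included. If $\neg A'$
or $\neg\exists R$ holds at $f(d')$, then it holds at $d'$. So the ignored
subconcepts are satisfied too, and $\f U\models\f T$.

It follows that $d\in C_h^{\f U}$. For each $a\in[M_h]$, the object $d$ has a
$P$-successor satisfying $E^h_a$. By (S2), $f$ sends it to the child of the
root introduced for $a$. Hence $d$ has at least $M_h$ neighbours. Role
inclusions create no new neighbours, and each occurrence of $\exists$ in $\f T$
creates at most one neighbour of $d$. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:end}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

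We have obtained three results.
\textit{(i)} Closure under \dl simulations gives no elementary bound on the
size of an equivalent concept, even for formulas equivalent to an \EL concept,
and so to one tree-shaped conjunctive query.
\textit{(ii)} For negation-free concepts with freely nested conjunction, the
worst-case size is a tower whose height is linear in the length of the formula.
\textit{(iii)} The lower bound persists for TBoxes with auxiliary symbols.
Our formulas use a fixed but large number of variables. We leave open how few
variables suffice.

\end{document}
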